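# On Tight Generalization Bounds of Gated Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vanilla Recurrent Neural Network (RNN) whose recurrent matrix has spectral norm $b<1$ generalizes independently of the sequence length $t$. Existing upper bounds suggest that gates improve on this. We determine the minimax sample complexity of Minimal Gated Unit (MGU), Gated Recurrent Unit (GRU), and Long Short-Term Memory (LSTM) networks of width $d$, for long sequences and gates that can saturate. We show: (1) For every $0<b\le1$, wide networks need a number of samples linear in $t$, even at a constant margin. The rates are $\Theta(d^2b^4t)$ for MGU, $\Theta(d^2b^2t)$ for GRU, and $\tilde\Theta(d^2b^{2/3}t)$ for LSTM. (2) As the width decreases, the MGU exponent jumps through $4,6,8,\dots$, until the dependence on $t$ disappears near $d=b^{-2}$. (3) For all three architectures, every width-free bound in terms of weight norms must be exponential in $t$, however small $b$ is.

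## 1 Introduction

Most recurrent networks used in language, speech, and control are gated. The standard designs are LSTM (Hochreiter and Schmidhuber, 1997), GRU (Cho et al., 2014), and MGU (Zhou et al., 2016). Gates were introduced to preserve information over long sequences. Their effect on the amount of training data required is much less understood.

Chen, Li and Zhao (2019) gave the first generalization bounds for MGU and LSTM networks, and asked what advantage these have over vanilla RNNs. Their bounds contain decay factors that depend on the gate values, and are favorable when those factors are small. Upper bounds alone, however, cannot rank architectures. We address two questions:

***Q.1) Does a small spectral norm protect gated RNNs against long sequences, as it does vanilla RNNs?***

***Q.2) Do MGU, GRU, and LSTM differ in sample complexity, and by how much?***

Koiran and Sontag (1998) showed that RNNs with $w$ weights can have VC-dimension $\Omega(wt)$, by storing labels in the digits of the weights. Pour and Ashtiani (2023) extended this to the ramp loss. Both results allow unbounded weights. For bounded weights, Zhang et al. (2018), Chen et al. (2019), and Cheng et al. (2024) give upper bounds. Yang et al. (2026) obtain nearly matching bounds for Transformers.

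A separate literature studies the dynamics of gated networks. They can be chaotic (Laurent and von Brecht, 2017; Can et al., 2020), and they are contractive under conditions that keep the gates away from saturation (Miller and Hardt, 2019; Bonassi et al., 2021; De Carli et al., 2026). We are not aware of any sample complexity lower bound that grows with $t$ when all recurrent spectral norms are below one.

Consider inputs $x_1,\dots,x_t\in\mathbb R^d$, states in $\mathbb R^d$ initialized at zero, and the sigmoid function $\sigma$. Define the gates
$$r_s=\sigma(W_rx_s+U_rh_{s-1}),\quad o_s=\sigma(W_ox_s+U_oh_{s-1}),\quad g_s=\sigma(W_gx_s+U_gh_{s-1}).$$
A GRU computes
$$\tilde h_s=\tanh\big(W_cx_s+U_c(o_s\odot h_{s-1})\big),\qquad h_s=(1-r_s)\odot h_{s-1}+r_s\odot\tilde h_s .$$
An MGU is a GRU with $(W_o,U_o)=(W_r,U_r)$, so that $o_s=r_s$. An LSTM computes
$$\tilde c_s=\tanh(W_cx_s+U_ch_{s-1}),\qquad c_s=g_s\odot c_{s-1}+r_s\odot\tilde c_s,\qquad h_s=o_s\odot\tanh(c_s).$$
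We call $\tilde h_s$ and $\tilde c_s$ the *candidates*. The output on $X=(x_1,\dots,x_t)$ is $f(X)=v^\top h_t$.

**Our Contribution.** We prove upper bounds for each architecture, and matching lower bounds that apply to every learning algorithm.

**Theorem 1 (informal).** *Let all recurrent matrices have spectral norm at most $b\le1$. Let the norm bound on the input matrices exceed a threshold depending only on $b$. For long sequences, the sample complexity at constant margin and accuracy is as in Table 1.*

*Table 1: Sample complexity for long sequences. Here $\ell\ge2$ is a fixed integer. The last column takes the worst case over gate values.*

| Architecture | Width | This paper | Chen et al. (2019) |
|---|---|---|---|
| Vanilla, $b<1$ | any | | $\tilde O(d^2)$ |
| MGU, GRU | $d\le b^{-2}/64$ | $\tilde O(d^2)$, free of $t$ | $\tilde O(d^3bt)$ for MGU |
| MGU | $b^{-2-2/\ell}\lesssim d\ll b^{-2-2/(\ell-1)}$ | $\tilde\Theta(d^2b^{2\ell+2}t)$ | $\tilde O(d^3bt)$ |
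| MGU | $d\gtrsim b^{-4}$ | $\Theta(d^2b^4t)$ | $\tilde O(d^3bt)$ |
| GRU | $d\gtrsim b^{-2}$ | $\Theta(d^2b^2t)$ | |
| LSTM | $d\gtrsim1$ | $\tilde\Theta(d^2\min\{b^{2/3},b\sqrt d\}\,t)$ | $\tilde O(d^3bt)$ |

**Comparison with Existing Results.** The answer to Q.1 is negative: no positive spectral norm gives length-independent generalization at all widths. The answer to Q.2 is a strict ordering. For wide networks and small $b$, vanilla RNNs need the fewest samples, followed by MGU, GRU, and LSTM. Thus the advantage of gating suggested by earlier bounds is reversed in the worst case.

The reason is that gates let units update at different times. By updating $n$ units one after another, a GRU obtains a gain of $b\sqrt n$ from a matrix of norm $b$. Reading an MGU unit through $U_c$ also overwrites it, and avoiding this costs another factor $b$. An LSTM cell can grow to size $n$ in $n$ steps, which magnifies the effect of its forget gate by $n$. The three gains $b^2\sqrt n$, $b\sqrt n$, and $bn^{3/2}$ reach one at $n=b^{-4}$, $b^{-2}$, and $b^{-2/3}$. Our upper bounds show that no gating pattern does substantially better.

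**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. Scalar functions and inequalities act entrywise. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. The notation $\tilde\Theta$ hides logarithms of $d$ and $1/b$, but not of $t$.

## 2 Generalization of Gated RNNs

We use the boundedness assumptions of Chen et al. (2019).

**Assumption 1.** The inputs satisfy $\|x_s\|\le1$.

**Assumption 2.** Every recurrent matrix satisfies $\|U_\bullet\|\le b$, with $0<b\le1$. Every input matrix satisfies $\|W_\bullet\|\le B_W$, with $B_W\ge1$. Also $\|v\|\le1$.

For a given architecture, let $\mathcal F_t$ be the resulting function class. For labels $z\in\{\pm1\}$ and a margin $0<\gamma\le1$, the ramp risk is
$$\mathcal R_\gamma(f)=\mathbb E\min\{1,\max\{0,1-zf(X)/\gamma\}\}.$$
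Its empirical version on $m$ independent labeled sequences is $\hat{\mathcal R}_\gamma(f)$. Define
$$\lambda=b^4\ \ \text{(MGU)},\qquad \lambda=b^2\ \ \text{(GRU)},\qquad \lambda=\min\{b^{2/3},b\sqrt d\}\ \ \text{(LSTM)}.$$
Put $\bar\lambda=\lambda$ for MGU and GRU, and $\bar\lambda=\lambda\log(2d/b)$ for LSTM.

**Theorem 2.** *Under Assumptions 1 and 2, for every distribution, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F_t}|\mathcal R_\gamma(f)-\hat{\mathcal R}_\gamma(f)|\le C\sqrt{\frac{d^2\big[\bar\lambda t+\log(2dB_Wt/\gamma)\big]+\log(2/\delta)}{m}} .$$
*For MGU and GRU with $b\sqrt d\le1/8$, the square bracket can be replaced by $\log(2dB_W/\gamma)$.*

A class *shatters* $X_1,\dots,X_N$ *with margin* $\gamma$ if, for all signs $z_1,\dots,z_N$, it contains an $f$ with $z_if(X_i)\ge\gamma$ for every $i$.

**Theorem 3.** *Let $d\ge C/\lambda$ for MGU and GRU, and $d\ge C$ for LSTM. Suppose*
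$$B_W\ge C\lambda^{-1/2}\log(2/b)\qquad\text{and}\qquad t\ge C\lambda^{-1}\log(2d/b).$$
*Then $\mathcal F_t$ shatters, with margin $1/20$, at least $\lambda d^2t/C$ sequences satisfying Assumption 1.*

To combine the two theorems, define the minimax excess error
$$\mathcal E_m=\inf_{\hat z}\ \sup_{P}\Big\{\mathbb P(\hat z(X)\ne z)-\inf_{f\in\mathcal F_t}\mathcal R_\gamma(f)\Big\}.$$
Here $\hat z$ ranges over all rules that learn a classifier from $m$ samples of $P$. The classifier need not be an RNN.

**Corollary 4.** *Under the conditions of Theorem 3, let $\gamma\le1/20$ and $t\ge\lambda^{-1}\log(2dB_W/(\gamma\lambda))$. Then for every $m$,*
$$\frac1C\min\Big\{1,\sqrt{\frac{\lambda d^2t}{m}}\Big\}\le\mathcal E_m\le C\min\Big\{1,\sqrt{\frac{\bar\lambda d^2t}{m}}\Big\}.$$

**Remark.** The required $B_W$ does not grow with $d$ or $t$, and the gate preactivations in our construction are only $O(\log(2/b))$. Some condition on $B_W$ is necessary. If $d$ and $B_W$ are fixed and $b\to0$, the gates stay away from $0$ and $1$, and the known contraction conditions apply.

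## 3 Proof of Main Results

We state three lemmas and derive the results from them. The lemmas are proved in the appendix.

The upper bound follows the scheme of Chen et al. (2019), which covers the class using Lipschitz continuity in the parameters. The new ingredient is a sharp estimate for products of Jacobians. Let $S_s=h_s$ for MGU and GRU, and $S_s=(c_s,h_s)$ for LSTM.

**Lemma 5.** *Let the recurrent matrices have norm at most $b\le1$, and let the inputs and input matrices be arbitrary. Start from any state with $\|h_0\|_\infty\le1$ and, for LSTM, $\|c_0\|_\infty\le2t$. Then*
$$\|\partial S_t/\partial S_s\|\le Ce^{C\bar\lambda t}\qquad\text{for all }0\le s\le t.$$

*Proof of Theorem 2.* The parameter set is the unit ball of the norm $\max\{\|U_\bullet\|/b,\|W_\bullet\|/B_W,\|v\|\}$, in dimension at most $9d^2$. Since $\|h_s\|_\infty\le1$ and $\|c_s\|_\infty\le t$, the derivative of one update in a unit parameter direction has norm at most $C(B_W+\sqrt d)t$. By the chain rule and Lemma 5, $f(X)$ is Lipschitz in the parameters, uniformly in $X$, with constant
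$$\mathrm{Lip}=C(B_W+\sqrt d)\,t^2e^{C\bar\lambda t}.$$
Appendix A.1 shows that $\mathrm{Lip}=CdB_W$ is valid for MGU and GRU when $b\sqrt d\le1/8$.

The ramp losses take values in $[0,1]$ and have uniform $\epsilon$-covers of size $(1+2\,\mathrm{Lip}/(\gamma\epsilon))^{9d^2}$. Dudley's entropy integral bounds their Rademacher complexity by $Cd\sqrt{\log(2\,\mathrm{Lip}/\gamma)/m}$. The standard Rademacher deviation bound (Mohri et al., 2012, Theorem 3.1), applied in both directions, completes the proof. ∎

For the lower bound, call the vectors $W_\bullet x_s$ the *offsets*. We first choose them freely, and later realize them by inputs.

**Definition (Decoder).** A decoder of width $d_0$, period $\tau$, and drive $B_0$ consists of:

- a network with $d_0$ units whose recurrent matrices have norm at most $b/2$;
- a set $\mathsf A$ of units, and an output unit;
- a fixed infinite sequence of offsets, of total Euclidean norm at most $B_0$ at each step.

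The network starts at zero. In step $1$, a *seed* $\vartheta\in[-1,1]$ is added to the candidate preactivation of each unit of $\mathsf A$. Let $y_k(\vartheta)$ be the hidden state of the output unit at step $1+k\tau$. We require nonempty closed intervals $I_\omega\subset[-1,1]$, indexed by finite sign words $\omega$ and nested under extension, such that
$$\omega_k\,y_k(\vartheta)\ge1/20\qquad\text{for all }\vartheta\in I_\omega\text{ and }1\le k\le|\omega|.$$

**Lemma 6.** *Under the width condition of Theorem 3, each architecture has a decoder with $d_0\le\min\{d/8,C/\lambda\}$, $\tau\le C/\lambda$, and $B_0\le C\sqrt{d_0}\log(2/b)$.*

The next lemma lets $\Omega(d^2)$ weights serve as independent seeds for a single decoder.

**Lemma 7.** *Given a decoder, suppose $d\ge8d_0$, $B_W\ge2B_0+4\sqrt{d_0}$, and $t\ge C\tau\log(2d/b)$. Then $\mathcal F_t$ shatters at least $d^2t/(C\tau)$ sequences with margin $1/20$. In the networks used, the sum of the absolute values of all weights is bounded in terms of the decoder alone.*

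Theorem 3 follows from Lemmas 6 and 7.

*Proof of Corollary 4.* For the upper bound, apply Theorem 2 to the sign of a minimizer of $\hat{\mathcal R}_\gamma$, and use $\log t\le\lambda t+\log(1/\lambda)$.

For the lower bound, consider distributions on the $N$ shattered sequences. For these, $\inf_f\mathcal R_\gamma(f)$ equals the Bayes error. On a domain of $N\ge2$ points, every learning rule has expected error at least $\min\{1,\sqrt{N/m}\}/C$ above the Bayes error for some distribution (Devroye et al., 1996, Chapter 14). ∎

## 4 Refined Generalization Bounds

For MGU, Section 2 leaves open the widths between $b^{-2}$ and $b^{-4}$. This range contains infinitely many transitions.

**Theorem 8.** *Consider MGU networks and an integer $\ell\ge2$.*

*(a) Let $\hat b=C_1\ell\,b\log(2/b)$, where $C_1$ is a large absolute constant. If $d\le\hat b^{-2-2/(\ell-1)}$, then Lemma 5 and Theorem 2 hold with $\bar\lambda=\hat b^{2\ell+2}$.*

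*(b) Let $\tau_\ell=(C/b)^{2\ell+2}$. Suppose $d\ge C\ell\,b^{-2-2/\ell}$, $t\ge C\tau_\ell\log(2d/b)$, and $B_W$ exceeds a threshold depending only on $b$ and $\ell$. Then $\mathcal F_t$ shatters at least $d^2t/(C\tau_\ell)$ sequences with margin $1/20$. For fixed $\ell$, the threshold is $b^{-1-1/\ell}$ times a polylogarithmic factor in $2/b$.*

Part (a) is proved in Appendix A.2 and part (b) in Appendix B.1.

For example, let $b=d^{-a}$, where $0<a<1/2$ and $1/(1-2a)$ is not an integer. For large $d$ and long sequences, the MGU sample complexity is
$$\tilde\Theta\big(d^2\,t\,b^{\,2\lceil 1/(1-2a)\rceil}\big).$$
The exponent jumps at $a=\frac14,\frac13,\frac38,\dots$. Taking $\ell=1+\lceil\log(2/b)\rceil$ shows that linear growth in $t$ occurs once $d\ge Cb^{-2}\log(2/b)$. So the width threshold for length independence in Theorem 2 is sharp up to a constant for GRU, and up to a logarithm for MGU.

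For vanilla RNNs with $b\le1$, Chen et al. (2019) also give a bound in terms of $(2,1)$ norms that is polynomial in $t$ and logarithmic in $d$. It has no gated analogue.

**Corollary 9.** *Fix $b\in(0,1]$ and one of the three architectures. There is an $R=R(b)$ such that the following holds for all large $t$. Consider networks of width $d=\lfloor e^{t/R}\rfloor$, with recurrent norms at most $b$, whose weights have absolute values summing to at most $R$. They shatter $d^2$ sequences of length $t$ with margin $1/20$.*

*Proof.* Fix one decoder from Lemma 6. Take $R$ larger than the weight bound in Lemma 7, and larger than a sufficient multiple of $\tau$. Then Lemma 7 applies for all large $t$. ∎

Hence, in any generalization bound of the form $F(R,t)\,\mathrm{polylog}(d,m)/\sqrt m$, the factor $F$ must be exponential in $t$.

## 5 Discussions and Open Problems

**(I) The advantage of gates.** When $b\sqrt d\le1/8$, an MGU or GRU can hold a value for $e^{\Omega(B_W)}$ steps by closing a gate, while Theorem 2 charges only $\log B_W$. In this regime long memory is almost free statistically. Outside it, the tied gate of the MGU reduces the cost of length from $b^2t$ to at most $b^4t$.

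**(II) Remaining gaps.** The LSTM bounds differ by a factor $\log(2d/b)$, and those of Theorem 8 by powers of $\log(2/b)$. We do not know whether these factors are necessary. Our absolute constants are large, and our lower bounds use an input dimension proportional to the width.

**(III) Natural data and training algorithms.** The lower bounds use inputs that schedule the gates carefully, and they do not say that trained networks behave this way. It is open which assumptions on the distribution, or which biases of gradient descent, restore length independence for wide networks.

## Appendix A: Proofs of the Upper Bounds

### A.1 Lemma 5 for GRU, and the narrow case

Let $e_s$ be the directional derivative of $h_s$ with respect to an earlier state. For both GRU and MGU,
$$e_s=(1-r_s)\odot e_{s-1}+r_s\odot u_s,\tag{1}$$
where
$$u_s=M_sU_re_{s-1}+D_sU_c\big(o_s\odot e_{s-1}+N_sU_oe_{s-1}\big).\tag{2}$$
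The diagonal matrices $M_s$, $D_s$, and $N_s$ have diagonals $(1-r_s)\odot(\tilde h_s-h_{s-1})$, $1-\tilde h_s^2$, and $o_s\odot(1-o_s)\odot h_{s-1}$. Their norms are at most $2$, $1$, and $1/4$. Thus $\|u_s\|\le4b\|e_{s-1}\|$. By convexity in each coordinate,
$$\|e_s\|^2\le\|e_{s-1}\|^2+\|u_s\|^2\le(1+16b^2)\|e_{s-1}\|^2.\tag{3}$$
This proves Lemma 5 for GRU.

The narrow case uses the maximum-norm argument familiar from asynchronous iterations (Chazan and Miranker, 1969). If $b\sqrt d\le1/8$, all absolute row sums of the recurrent matrices are at most $1/8$. Hence (2) gives $\|u_s\|_\infty\le\frac12\|e_{s-1}\|_\infty$.

Now differentiate in a unit parameter direction instead. Since $\sigma'=\sigma(1-\sigma)$, the additional term also carries the factor $r_s$. So (1) holds with $u_s+u_s'$ in place of $u_s$, where $\|u'_s\|_\infty\le C(B_W+\sqrt d)$. Induction from $e_0=0$ gives $\|e_s\|_\infty\le2C(B_W+\sqrt d)$ for all $s$. This yields $\mathrm{Lip}\le CdB_W$. ∎

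### A.2 Lemma 5 for MGU, and Theorem 8(a)

We track the size of a perturbation together with how often it changes. The decomposition into step functions follows the ideas of Rademacher-Menshov chaining and of variation spaces (Pisier and Xu, 1987).

For a vector sequence $f=(f_0,\dots,f_K)$, define the seminorms
$$q_j(f)=\max_{0=s_0\le s_1\le\dots\le s_{2^j}\le K}\Big(2^{-j}\sum_{k=1}^{2^j}\|f_{s_k}-f_{s_{k-1}}\|^2\Big)^{1/2}.$$
A sequence has *$N$ pieces* if its time range splits into at most $N$ intervals, on each of which it is constant.

**Lemma 10.** *Let $f_s=(1-r_s)\odot f_{s-1}+r_s\odot u_s$ with $r_s\in[0,1]^d$.*

*(i) If $u=0$, then $q_j(f)\le\sqrt2\,2^{-j/2}\|f_0\|$.*

*(ii) Suppose $f_0=0$ and $|u_s|\le y_s$, where $y$ has $N$ pieces and $\|y_s\|\le a$. Then*
$$q_j(f)\le2a\min\big\{\sqrt d,\sqrt{1+N2^{-j}}\big\}.$$

*Proof.* Fix a coordinate and times $s<s'$. Then $f_{s'}=(1-\alpha)f_s+\alpha\bar u$, where $\alpha\in[0,1]$ and $\bar u$ is a convex combination of $u_{s+1},\dots,u_{s'}$. Convexity gives $\alpha f_s^2\le f_s^2-f_{s'}^2+\bar u^2$. Therefore
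$$(f_{s'}-f_s)^2\le2\alpha f_s^2+2\bar u^2\le2(f_s^2-f_{s'}^2)+4\bar u^2 .$$
Sum over the coordinates and the intervals $(s_{k-1},s_k]$. The first term telescopes to at most $2\|f_0\|^2$, which proves (i).

For (ii), bound $\bar u^2$ by the sum of the squared values of $y$ on the pieces that meet the interval. At most $2^j+N$ pairs of an interval and a piece intersect, so $2^jq_j(f)^2\le4a^2(2^j+N)$. Also $\|f_s\|_\infty\le a$, which gives the bound $2a\sqrt d$. ∎

**A recursion across scales.** Consider a window of at most $2^J-1$ steps, with time relabeled to start at $0$. Put $E=\|e_0\|$ and $q_j=q_j(e)$, so that $\max_s\|e_s\|\le E+q_0$.

Because the gates are tied, (1) gives
$$o_s\odot e_{s-1}=r_s\odot e_{s-1}=r_s\odot u_s-(e_s-e_{s-1}).$$
Substituting this in (2), we obtain
$$u_s=M_sU_re_{s-1}-D_sU_c(e_s-e_{s-1})+w_s,\qquad\|w_s\|\le5b^2(E+q_0).\tag{4}$$

For $j<J$, approximate $e$ greedily. Start with the value $e_0$, and switch to the current $e_s$ whenever the error would exceed $q_j$. By the definition of $q_j$, there are fewer than $2^j$ switches. The resulting sequence $e^{[j]}$ has $2^j$ pieces and error at most $q_j$. Set $e^{[J]}=e$, which has the same two properties.

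Write $e=\sum_{i=0}^J\delta^i$, where $\delta^0=e^{[0]}\equiv e_0$ and $\delta^i=e^{[i]}-e^{[i-1]}$. Then $\delta^i$ has $2^{i+1}$ pieces. Its terms have norm at most $a_i$, where $a_0=E$ and $a_i=q_i+q_{i-1}$.

The contribution of $\delta^i$ to the first two terms of (4) is bounded entrywise by
$$2|U_r\delta^i_{s-1}|+|U_c(\delta^i_s-\delta^i_{s-1})|.$$
This sequence has $2^{i+2}$ pieces, and its terms have norm at most $4ba_i$. The sequence $|w_s|$ has $2^J$ pieces.

Define
$$G_{ji}=\min\big\{\sqrt d,\max\{1,2^{(i-j)/2}\}\big\}.$$
Equation (1) is linear in $(e_0,u)$, so Lemma 10 and the triangle inequality give
$$q_j\le C2^{-j/2}E+Cb\sum_{i=0}^JG_{ji}a_i+Cb^2G_{jJ}(E+q_0).$$
Set $p_j=q_j+2^{-j/2}E+b(E+q_0)$. We have $p_0\ge E+q_0$, $p_J\ge b(E+q_0)$, and $1\le G_{j,i+1}\le\sqrt2\,G_{ji}$. Hence, for an absolute constant $C_0$,
$$p_j\le C_0\Big(2^{-j/2}E+b\sum_{i=0}^JG_{ji}p_i\Big),\qquad0\le j\le J.\tag{5}$$

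It suffices to prove $p_0\le CE$ for some $J\ge1$ with $2^J\ge1/(C\bar\lambda)$. Perturbations then grow by at most a constant factor per window, and Lemma 5 follows.

**The rate $b^4$.** By (3), we may assume that $b$ is below any given absolute constant. Take the largest $J$ with $128C_0^2b^22^{J/2}\le1$. For small $b$, we have $J\ge1$ and $C_0b(J+1)\le1/2$.

Let $\Sigma_1=\sum_jp_j$ and $\Sigma_2=b\sum_j2^{j/2}p_j$. Since $G_{ji}\le1+2^{(i-j)/2}$, (5) gives
$$p_j\le C_02^{-j/2}(E+\Sigma_2)+C_0b\,\Sigma_1.$$
Summing with weights $1$ and $b2^{j/2}$, and rearranging, yields
$$\Sigma_1\le8C_0(E+\Sigma_2),\qquad\Sigma_2\le E+8C_0b^22^{J/2}\Sigma_1 .$$
Thus $\Sigma_1\le16C_0E+\Sigma_1/2$, and $p_0\le32C_0E$. ∎

**Proof of Theorem 8(a).** The hypothesis implies $\hat b\le1$. Choose $J\ge1$ with $2^{J-1}\le\hat b^{-2\ell-2}<2^J$. Then $J+1\le C\ell\log(2/b)$. For large $C_1$, (5) therefore implies
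$$p_j\le\max\Big\{2C_02^{-j/2}E,\ \max_i\tfrac12\hat b\,G_{ji}\,p_i\Big\}.$$
Build a path starting at $j=0$. Stop if the first term attains the maximum. Otherwise move to a maximizing index $i$, and assign this step the weight $\frac12\hat bG_{ji}$.

Cut the path after every step with $i\le j$. A complete block consists of $k\le J$ ascents and one further step with $G_{ji}=1$. The product of its weights is at most
$$(\hat b/2)^{k+1}\min\{d^{k/2},2^{J/2}\}\le1/2 .$$
Indeed, $d^{k/2}\le\hat b^{-k-1}$ when $k\le\ell-1$, and $2^{J/2}\le\sqrt2\,\hat b^{-k-1}$ when $k\ge\ell$.

If the path never stops, it follows that $p_0=0$. If it stops at $i$, its final run of ascents has weight at most $2^{i/2}$. Hence $p_0\le2^{i/2}\cdot2C_02^{-i/2}E=2C_0E$. The proof of Theorem 2 then applies unchanged. ∎

### A.3 Lemma 5 for LSTM

Let $(e_s,p_s)$ be the directional derivative of $(c_s,h_s)$. Then
$$e_s=g_s\odot e_{s-1}+g_s\odot(1-g_s)\odot c_{s-1}\odot U_gp_{s-1}+w_s,\qquad\|w_s\|\le2b\|p_{s-1}\|.$$
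Fix an integer $K\ge1$, and put $\hat e_s=Ke_s/(K+|c_s|)$ entrywise. Since $(1+|x|)\tanh'(x)\le2$,
$$\|p_s\|\le2\|\hat e_s\|+\tfrac14\|p_{s-1}\|.\tag{6}$$

Consider a window of at most $K$ steps, relabeled to start at $0$. Let $\Delta$ be the sum of $\|(1-g_k)\odot c_{k-1}\|_1$ over the window.

Fix a coordinate and a time $s$ in the window. Put $\pi_k=\prod_{k<j\le s}g_j$ and $H=K+|c_s|$. In this coordinate,
$$e_s=\pi_0e_0+\sum_{k=1}^s(1-g_k)\pi_{k-1}c_{k-1}\,(U_gp_{k-1})+\sum_{k=1}^s\pi_kw_k .$$
Each update adds a term of size at most one to the cell. Consequently $\pi_k|c_k|\le H$ and $|c_k|\le H+\Delta\le(1+\Delta)H$ for $k\le s$.

The numbers $\alpha_k=(1-g_k)\pi_{k-1}|c_{k-1}|/H$ thus lie in $[0,1]$. Since $1-g_k\le\log(\pi_k/\pi_{k-1})$,
$$\sum_k\alpha_k\le\int_0^1\min\{1,(1+\Delta)y\}\frac{dy}y=1+\log(1+\Delta)=:\Lambda .$$
Also $\pi_0(K+|c_0|)\le2H$. Hence, in each coordinate,
$$|\hat e_s|\le2|\hat e_0|+K\sum_k\alpha_k|U_gp_{k-1}|+\sum_k|w_k|.\tag{7}$$
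Applied to a window of one step, (6) and (7) show that $\Phi=\|\hat e\|+\|p\|$ grows by a factor of at most $CK$ per step.

For a general window, let $A=\max_k\|p_k\|$. The middle sum in (7), as a vector, has norm at most $\sqrt{\Lambda K}\,bA$ by Cauchy-Schwarz. Each of its coordinates is also at most $\Lambda bA$. Therefore
$$\|\hat e_s\|\le2\|\hat e_0\|+3\Lambda bK\sqrt{\min\{K,d\}}\;A .\tag{8}$$
If the coefficient of $A$ is at most $1/8$, then (6) gives $A\le2\|p_0\|+8\|\hat e_0\|$. In that case $\Phi$ grows by a factor of at most $11$ over the window.

Choose $K=\max\{1,\lfloor1/(C\bar\lambda)\rfloor\}$. If $K=1$, the one-step bound suffices. Otherwise $K\le1/b$ and $bK\sqrt{\min\{K,d\}}\le K\lambda$. Every window with $\Delta\le dK^3$ then has $\Lambda=O(\log(2d/b))$, so the coefficient in (8) is at most $1/8$.

It remains to count the other windows. We have $(1-g_k)|c_{k-1}|\le|c_{k-1}|-|c_k|+1$ in each coordinate, so the sum of $\Delta$ over all windows is at most $3dt$. At most $3t/K^3$ windows have $\Delta>dK^3$. Together they contribute a factor of at most $(CK)^{3t/K^2}\le e^{Ct/K}$.

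Thus $\Phi$ grows by at most $Ce^{Ct/K}$ overall. Finally, $\|\hat e\|\le\|e\|\le(1+3t/K)\|\hat e\|$ and $1/K\le C\bar\lambda$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Lemma 6 and Theorem 8(b)

A gate is *open* if its offset is $L$, and *closed* if its offset is $-L$. Unless stated otherwise, $r$ and $o$ are closed, $g$ is open, and candidate offsets are zero. We first describe the *ideal* network, in which $L=\infty$.

Let $n\ge2^{23}$ be a power of two. From a Hadamard matrix $H_0$ of order $n/2$, form
$$H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix},\qquad M=\frac{\mathbf 1\mathbf 1^\top+H}{n}.$$
Then $H\mathbf 1=0$, $\|H\|=\sqrt{2n}$, $M\mathbf 1=\mathbf 1$, and $\|M\|\le2$.

The decoder has three main *banks* $\mathsf A,\mathsf B,\mathsf C$, each of $n$ units. Let $\kappa$ be the $3\times3$ matrix with nonzero entries $\kappa_{\mathsf{BA}}=\kappa_{\mathsf{CA}}=\kappa_{\mathsf{AB}}=16$ and $\kappa_{\mathsf{AC}}=-16$. Its norm is $16\sqrt2$. Put $(\theta_{\mathsf A},\theta_{\mathsf B},\theta_{\mathsf C})=(-16,4,-4)$.

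For each architecture we define a *value* $a_{\mathsf X}\in[-1,1]^n$ of each main bank, which is a $1$-Lipschitz function of the state. We then give a sequence of offsets, called a *transfer into* $\mathsf Y$. From any state, the ideal transfer preserves the other two values and sets
$$a_{\mathsf Y}\leftarrow\psi(u),\qquad u=\theta_{\mathsf Y}\mathbf 1+\sum_{\mathsf X}\kappa_{\mathsf{YX}}Ma_{\mathsf X}.\tag{9}$$
Here $\psi$ is odd, increasing, and $1$-Lipschitz, with $|\psi|\le1$ and $\psi(2)\ge0.9$. After the transfer, the hidden state of $\mathsf Y$ is entrywise within $0.03$ of $a_{\mathsf Y}$. Since $\kappa_{\mathsf{YY}}=0$, the vector $u$ stays fixed during the transfer.

**GRU.** Let $a_{\mathsf X}=h_{\mathsf X}$. The only nonzero recurrent matrix is $U_c=\frac2n\kappa\otimes H$, of norm $64/\sqrt n$.

In step $j=1,\dots,n$, open $o$ on the units $\{i:H_{ji}=1\}$ of every bank. Open $r$ on unit $j$ of $\mathsf Y$, and give that unit the candidate offset $\theta_{\mathsf Y}$. Its preactivation is $u_j$, so (9) holds with $\psi=\tanh$.

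Take the least power of two $n\ge2^{23}b^{-2}$. Then $\|U_c\|\le b/2$.

**LSTM.** Let $a_{\mathsf X}=\tanh(c_{\mathsf X})$ and $Q=\lceil128/(b\sqrt n)\rceil$. The only nonzero recurrent matrix is $U_g=\frac2{nQ}\kappa\otimes H$, of norm $64/(Q\sqrt n)\le b/2$. The transfer has four phases.

1. Close $g$ on $\mathsf Y$ for one step. This clears its cells.
2. Open $r$ on $\mathsf Y$ with candidate $1/2$ for $8Q$ steps. Each cell now equals $4Q$.
3. For each $j$, take two steps. First open $o$ on the units $\{i:H_{ji}=1\}$ of every bank. Then give the gate $g$ of unit $j$ of $\mathsf Y$ the offset $\theta_{\mathsf Y}/Q$. Its cell becomes $4Q\sigma(u_j/Q)=2Q+2Q\tanh(u_j/(2Q))$.
4. Open $r$ and $o$ on $\mathsf Y$ with candidate $-1/2$ for $4Q$ steps. This subtracts $2Q$.

So (9) holds with $\psi(x)=\tanh(2Q\tanh(x/(2Q)))$, and $\psi(2)\ge\tanh(2\tanh1)>0.9$.

Take the largest power of two $n\le\min\{d/24,\,2^{23}b^{-2/3}\}$. The transfer takes $1+12Q+2n\le C/\lambda$ steps.

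**MGU.** Fix $\ell\ge1$; Lemma 6 uses $\ell=1$. Put $\rho=8b^{-1/\ell}$ and $\beta=4\rho^{-\ell}\le b/2$. Give each main bank $\mathsf X$ auxiliary banks $\mathsf X^0,\dots,\mathsf X^{\ell-1}$, each of $n$ units. The nonzero recurrent blocks are:

- in $U_r$, the block $\beta I$ from $\mathsf X$ to $\mathsf X^0$;
- in $U_c$, the block $\frac\rho nH$ from $\mathsf X^{k-1}$ to $\mathsf X^k$;
- in $U_c$, the block $\kappa_{\mathsf{YX}}\frac\rho nH$ from $\mathsf X^{\ell-1}$ to $\mathsf Y$.

Take the least power of two $n\ge2^{23}b^{-2-2/\ell}$. Then $\|U_c\|\le32\rho/\sqrt n\le b/2$. For each main bank, define
$$\mu_0=\frac1n\sum_i\tfrac12\tanh(\beta h_{\mathsf X,i}/2),\qquad\mu_k=\tanh(\rho\mu_{k-1}),\qquad\chi(h_{\mathsf X})=\rho\mu_{\ell-1}.$$
Set $a_{\mathsf X}=\chi(h_{\mathsf X})\mathbf 1$. The partial derivatives of $\chi$ lie in $(0,1/n]$, so the value is $1$-Lipschitz and bounded entrywise by one.

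We define recursively how to *fill* $\mathsf X^k$ with a sign vector $\varsigma$.

To fill $\mathsf X^0$, open it with candidate $-\varsigma/2$. Then take one step with gate offset zero and candidate $\varsigma/2$. Unit $i$ now holds
$$\varsigma_i\big(\sigma(\beta h_{\mathsf X,i})-\tfrac12\big)=\tfrac12\varsigma_i\tanh(\beta h_{\mathsf X,i}/2).$$

To fill $\mathsf X^k$, repeat the following for $j=1,\dots,n$. Fill $\mathsf X^{k-1}$ with $\varsigma_j$ times row $j$ of $H$. Then open all of $\mathsf X^{k-1}$ together with unit $j$ of $\mathsf X^k$. That unit receives $\varsigma_j\mu_k$, and only lower auxiliary banks are otherwise changed.

To transfer into $\mathsf Y$, repeat the following for each $j$. Fill the three banks $\mathsf X^{\ell-1}$ in parallel with row $j$ of $H$. Then open them together with unit $j$ of $\mathsf Y$, giving that unit the candidate offset $\theta_{\mathsf Y}$. This yields (9) with $\psi(x)=\chi(\tanh(x)\mathbf 1)$.

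The running times satisfy $T_0=2$ and $T_k=n(T_{k-1}+1)$, so the transfer takes $T_\ell\le4n^\ell$ steps. From $x-x^3/3\le\tanh x\le x$ for $x\ge0$, we get, for $0\le\xi\le1$,
$$\xi\ge\chi(\xi\mathbf 1)\ge\Big(1-\frac{\beta^2}{12}-\frac13\sum_{k\ge1}\rho^{-2k}\Big)\xi\ge0.97\,\xi .$$
This gives $\psi(2)\ge0.9$ and the required agreement between hidden state and value.

**One round.** A *round* consists of transfers into $\mathsf B$, $\mathsf C$, and $\mathsf A$, in that order. Let $\tau$ be its length. An ideal round maps $a_{\mathsf A}=\xi\mathbf 1$ to $\phi(\xi)\mathbf 1$, where
$$\phi(\xi)=\psi\big(16[\psi(16\xi+4)-\psi(16\xi-4)-1]\big).$$
The properties of $\psi$ give
$$\phi(\pm1/8)\ge0.9,\qquad\phi(\pm3/8)\le-0.9.\tag{10}$$

Let $\eta=1/100$. Call a state *good* if $\|a_{\mathsf A}-\xi\mathbf 1\|\le\eta$, where $\xi$ is the mean of $a_{\mathsf A}$. For LSTM, also require $\|c\|_\infty\le2\tau$.

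In a good state, $\|Ma_{\mathsf A}-\xi\mathbf 1\|\le\sqrt{2/n}\,\eta$. By (9), an ideal round then ends with $a_{\mathsf A}$ within $1024\sqrt{2/n}\,\eta\le\eta/2$ of $\phi(\xi)\mathbf 1$.

**Finite offsets.** Fix a good starting state, and regard the state at the end of the round as a function of $L$. In all three constructions, the recurrent contribution to any gate preactivation is at most $64$ in absolute value. The derivative in $L$ of a single update therefore has norm at most $C\sqrt{d_0}\,\tau e^{-L}$.

Let $\bar\lambda_0$ be a rate for which Lemma 5 holds at width $d_0$. By the chain rule, the derivative of the whole round has norm at most $C\sqrt{d_0}\,\tau^2e^{C\bar\lambda_0\tau}e^{-L}$. Integrating from $L$ to infinity shows that the real and ideal rounds end within $\eta/2$ of each other, provided
$$L=C\big(1+\bar\lambda_0\tau+\log(d_0\tau)\big).$$

Each LSTM cell meets a forget gate of at most $1/2$ during the round, so it ends with absolute value at most $2\tau$. Hence a real round preserves goodness, and the new mean $\xi'$ satisfies
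$$|\xi'-\phi(\xi)|\le\eta,\qquad|h_{\mathsf A,1}-\xi'|\le0.03+2\eta=0.05.\tag{11}$$

**Extracting signs.** The decoder opens $r$ on $\mathsf A$ in step $1$, and then repeats rounds forever. Its output unit is the first unit of $\mathsf A$. Let $\xi_k(\vartheta)$ be the mean of $a_{\mathsf A}$ after $k$ rounds. This is a continuous function of $\vartheta$. The state after step $1$ is good, and $\xi_0([-1,1])\supset[-3/8,3/8]$.

We use the classical interval covering argument (Li and Yorke, 1975). If a continuous image of a compact interval contains a compact interval $P$, then some closed subinterval has image exactly $P$.

Let $P_\pm=\pm[1/8,3/8]$, and choose $I_\emptyset$ with $\xi_0(I_\emptyset)=P_+$. Suppose $|\omega|=k$ and $\xi_k(I_\omega)$ is $P_+$ or $P_-$. By (10), (11), and the intermediate value theorem, $\xi_{k+1}(I_\omega)$ contains both $P_+$ and $P_-$. Choose subintervals $I_{\omega\pm}$ with $\xi_{k+1}(I_{\omega\pm})=P_\pm$. By (11), the outputs have the prescribed signs, with margin at least $1/8-0.05>1/20$.

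**Parameters.** We have obtained a decoder with $B_0=2\sqrt{d_0}\,L$. Its width is $3n$ for GRU and LSTM, and $3(\ell+1)n$ for MGU.

For GRU, LSTM, and MGU with $\ell=1$, our choices of $n$ give $\tau\le C/\lambda$ and $\bar\lambda_0\tau\le C\log(2/b)$. Hence $L\le C\log(2/b)$, which proves Lemma 6.

For MGU with $\ell\ge2$, we have $\tau\le12n^\ell\le\tau_\ell$, and $B_0$ depends only on $b$ and $\ell$. For fixed $\ell$ and small $b$, Theorem 8(a) applies at width $d_0$, so $L$ is polylogarithmic in $2/b$. Lemma 7 now gives Theorem 8(b). ∎

### B.2 Proof of Lemma 7

Let $D=\lfloor d/4\rfloor$, $\epsilon=b/(2d^2)$, and $\nu=\tanh(\epsilon/2)$. Add storage units $\mathsf S_1,\dots,\mathsf S_D,\mathsf T_1,\dots,\mathsf T_D$ to the decoder, with the following recurrent weights:

- in $U_o$ (which is $U_r$ for MGU), a weight $\Theta_{ij}\in[-\epsilon,\epsilon]$ from $\mathsf S_j$ to $\mathsf T_i$;
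- in $U_c$, the weight $\epsilon$ from every $\mathsf T_i$ to every unit of $\mathsf A$.

Give each scalar offset of the decoder its own input coordinate, with weight $2B_0+4\sqrt{d_0}$. Give each storage candidate its own input coordinate, with weight $\epsilon$. This uses at most $4d_0+2D\le d$ coordinates. Let $v$ select the output unit, and set all other weights to zero.

The weights involving storage units have absolute values summing to at most $d^2\epsilon=b/2$. So Assumption 2 holds, as does the claimed bound on the sum of all weights.

**Reading one weight.** To read $\Theta_{ij}$, use three steps. Give $\mathsf S_j$ the candidates $\nu,-\nu/2,0$, and give $\mathsf T_i$ the candidates $\nu,\nu/2,-\nu/2$. All other storage candidates are always zero, so the other storage units remain exactly zero.

The gates of these two units equal $1/2$, except for the gate of $\mathsf T_i$ that receives $\Theta_{ij}$ in step $2$. The state of $\mathsf S_j$ (its cell, for LSTM) takes the values $\nu/2,0,0$. That of $\mathsf T_i$ takes the values $\nu/2,\nu/2,0$. This holds for MGU as well, because in step $2$ the candidate of $\mathsf T_i$ equals its state. Both units remain zero afterwards.

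The signal entering the candidate preactivations of $\mathsf A$ therefore depends on $\Theta$ in exactly one step:

- for GRU and MGU, it equals $\zeta(\Theta_{ij})=\frac12\epsilon\nu\,\sigma(\nu\Theta_{ij}/2)$ in step $2$;
- for LSTM, it equals $\zeta(\Theta_{ij})=2\epsilon\nu'\sigma(\nu'\Theta_{ij})$ in step $3$, where $\nu'=\frac12\tanh(\nu/2)$.

In the other steps the signal is a known constant, which we cancel with an offset. In both cases, $\zeta([-\epsilon,\epsilon])$ is a subinterval of $[0,1]$ of length at least $\epsilon^4/C$.

Start the decoder in the step in which $\zeta$ arrives; until then its state is zero. In that step, add a further candidate offset $\vartheta_0\in[-2,2]$ on $\mathsf A$. The decoder then runs exactly as it would in isolation, with seed $\vartheta_0+\zeta(\Theta_{ij})$. Its offsets have norm at most $B_0+2\sqrt{d_0}$, and at most two storage offsets are nonzero, each of size at most $\epsilon/2$. Thus $\|x_s\|^2\le3/4$.

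**Shattering.** The $2^{k_0}$ intervals $I_\omega$ with $|\omega|=k_0$ are disjoint, because they prescribe different output signs. So one of them, $I_{\omega^*}$, has length at most $2^{1-k_0}$. For $k_0=\lceil C\log(2d/b)\rceil$, we can therefore fix $\vartheta_0$ such that
$$I_{\omega^*}\subset\vartheta_0+\zeta([-\epsilon,\epsilon]).$$

Let $k_1=\lfloor(t-3)/\tau\rfloor$. For $i,j\le D$ and $k_0<k\le k_1$, let $X_{ijk}$ be the sequence that reads $\Theta_{ij}$ and runs the decoder until it outputs $y_k$. Pad it to length $t$ with leading zeros, which leave the state at zero. These sequences do not depend on $\Theta$.

Given any labels $z_{ijk}$, choose each $\Theta_{ij}$ so that its seed lies in $I_\omega$, where $\omega$ is $\omega^*$ followed by $(z_{ijk})_{k_0<k\le k_1}$. The output on $X_{ijk}$ depends on no other entry of $\Theta$, so $z_{ijk}f(X_{ijk})\ge1/20$ for all $i,j,k$. By the hypothesis on $t$, the number of sequences is $D^2(k_1-k_0)\ge d^2t/(C\tau)$. ∎
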